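\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\HH}{\mathfrak{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\ind}{\mathbb{I}}

\title{Gaussian chaos approximation and the bootstrap for U-statistics with cross-sectional dependence}
\author{Claude}
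\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the distribution of a degenerate U-statistic of any order can be estimated consistently from one cross-sectionally dependent sample, whether or not it is asymptotically normal. This solves the bootstrap problem left open by Liu (2026). The conditions involve only the mixing rate, the neighbourhood sizes and the standardised moments of the kernel, which may vary with the sample size. We first bound the distance between the statistic and an explicit Gaussian chaos. Estimating this chaos meets two obstacles. The HAC weight matrix of a network is generally indefinite, so it cannot be the covariance of bootstrap multipliers, and the method of moments is unavailable beyond order two. We prove that the law of a Gaussian chaos is a uniformly continuous function of its diagrams, in every dimension, and that the indefinite weights estimate every diagram consistently. In order two the procedure needs only the eigenvalues of one $n\times n$ matrix. As an application, we obtain a specification test that is valid for both fixed and shrinking bandwidths.
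\end{abstract}

\section{Introduction}

\subsection{U-statistics}

Tests of goodness of fit, independence and model specification are often based on a U-statistic
\begin{equation}\label{eq:ustat}
\sum_{i_1,\dots,i_r\text{ distinct}}H_n(X_{i_1},\dots,X_{i_r})
\end{equation}
whose kernel is degenerate under the null hypothesis. We study how to find critical values when the observations are linked through space or through a network.

Liu (2026) developed normal approximations for $r=2$ when the sample is $\beta$-mixing on a general metric space. In the degenerate case that theory needs a condition of the type introduced by Hall (1984), which excludes fixed kernels. Its feasible version also needs the variance to be asymptotically the same as under independence. Liu poses the bootstrap for degenerate U-statistics under general cross-sectional dependence as an open problem.

We solve this problem for every order $r$. There are three results.
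\begin{enumerate}
\item A U-statistic of any order and any degree of degeneracy is close in law to an explicit Gaussian chaos, with a finite-sample bound (Theorem~\ref{thm:chaos}).
\item The law of a Gaussian chaos is determined to any given accuracy by finitely many of its diagrams, uniformly in the dimension (Theorem~\ref{thm:diagrams}).
\item A bootstrap that matches estimated diagrams is consistent for degenerate U-statistics, with no condition on the geometry of the network beyond the sizes of its neighbourhoods (Theorem~\ref{thm:main}). For $r=2$ there is a closed-form spectral version (Theorem~\ref{thm:spectral}).
\end{enumerate}
The kernel need not be smooth or positive semidefinite, its spectrum is unrestricted, and the statistic need not have a limit law. For $r=2$, our sparsity and moment requirement is one that Liu already imposes for the normal approximation.

\subsection{Nonlinearity and degeneracy}

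For independent observations and a fixed degenerate kernel, \eqref{eq:ustat} converges after scaling to a multiple Wiener--It\^o integral (Dynkin and Mandelbaum, 1983). Varying kernels are covered by the invariance principles of Mossel, O'Donnell and Oleszkiewicz (2010) and Huang, Austern and Orbanz (2024). The bootstrap theory for independent samples goes back to Arcones and Gin\'e (1992) and Dehling and Mikosch (1994). Gretton et al.\ (2009) estimate the second-order limit from the spectrum of the kernel matrix. Barthel and Jentsch (2026) allow varying kernels whose normalised projections converge in $L^2$, and Cai and Hu (2026) treat high-dimensional vectors of degenerate U-statistics.

Beyond order two, matching moments does not establish convergence in law, since even the cube of a normal variable is moment indeterminate (Berg, 1988). Each moment of a Gaussian chaos is a sum of contractions of its kernels, indexed by multigraphs called diagrams. We show that the individual diagrams do control the law. In a fixed dimension this follows from the invariant theory of the orthogonal group. We need uniformity in the dimension, because part of the variance can escape to infinity and return as additional Gaussian variables. The resulting limits are described by Herry, Malicet and Poly (2024) and Assaad (2026), and Regts and Schrijver (2016) prove a related compactness theorem for contractions. Our proof is direct and does not use these structure theorems.

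\subsection{Cross-sectional dependence}

For time series, Leucht and Neumann (2013) adapt the dependent wild bootstrap of Shao (2010) to degenerate second-order statistics, and Dehling, Sharipov and Wendler (2015) use blocks. For networks, Kojevnikov, Marmer and Song (2021) and Kojevnikov (2021) treat means and smooth functions of means. Tsyawo (2026) studies inference based on the first projection of a U-statistic under clustering and weak dependence. LeMinh (2026) and Hounyo, Lin and Song (2026) handle degeneracy in exchangeable and dyadic arrays, where a representation by independent latent variables is available. To our knowledge, no consistent bootstrap was known for degenerate U-statistics on a general network, even for a fixed kernel of order two.

The time-series construction needs multipliers $w_i$ whose correlation is near one for neighbours and near zero for typical pairs. Such multipliers need not exist. On an expander, the Poincar\'e inequality bounds the average of $\E(w_i-w_j)^2$ over all pairs by a constant times its average over edges. Kojevnikov (2021) points out the failure of positive semidefiniteness on networks, and Leung (2023) identifies the related obstruction to cluster-robust inference.

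We therefore keep the neighbourhood matrix $A$ as it is. We compute the diagrams that a wild bootstrap would have if $A$ were a covariance matrix, and then simulate a genuine Gaussian chaos with nearly the same diagrams. Although diagrams can be arbitrarily large, a covering argument controls all of them using only $4+\delta$ moments.

For the chaos approximation we use Gaussian interpolation together with the two-step neighbourhood decomposition of Barbour, Karo\'nski and Ruci\'nski (1989); see R\"ollin (2013) for this combination. The counting of index configurations and the use of Berbee's lemma follow Liu (2026).

\subsection*{Overview}

Section~\ref{sec:model} gives the model and Section~\ref{sec:theory} the theorems. Section~\ref{sec:test} applies them to specification testing, and Section~\ref{sec:conclusion} discusses their limits. All proofs are in the Appendix.

\subsection*{Notations}

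We write $\|\cdot\|_p$ for the $L^p$ norm, $|\cdot|$ for the Euclidean norm of an array, and $\|\cdot\|$ for a Hilbert or Hilbert--Schmidt norm. The Kolmogorov distance is $d_K$. We write $d_K^*(S^*,S)$ for the Kolmogorov distance between the law of $S^*$ given the data and the law of $S$. For a real separable Hilbert space $\HH$, $I_k(f)$ is the multiple Wiener--It\^o integral of a symmetric tensor $f\in\HH^{\odot k}$. The constants in $\lesssim$ depend only on $r$ and on the constants in the assumptions. Unless stated otherwise, every object except $r$ and $\delta$ may depend on $n$.

\section{Model setup}\label{sec:model}

\subsection{Model for cross-sectional dependence}

The sample $X=(X_i)_{i\in\I}$ consists of $n$ random vectors indexed by a metric space $(\I,\mathbf d)$. Their marginal laws may differ. For a radius $m$, write $i\sim j$ if $\mathbf d(i,j)\le m$, and put
\[
\N_i=\{j:j\sim i\},\qquad \eta=\max_i|\N_i|,\qquad \rho=\sqrt{\eta/n},\qquad A_{ij}=\ind\{i\sim j\}.
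\]
Thus $i\in\N_i$, and $A$ has operator norm at most $\eta$. The bootstrap requires $A$ to be observed. Dependence is measured by
\[
\beta=\sup\big\{\beta\big(\sigma(X_i:i\in J),\sigma(X_i:i\in J')\big):|J|\le2,\ \mathbf d(J,J')>m\big\},
\]
where $\beta(\cdot,\cdot)$ is the coefficient of absolute regularity. This is at most the coefficient $\beta(2,\infty,m)$ of Liu (2026).

For $\bi\in\I^\ell$, join two positions $a,b$ when $i_a\sim i_b$. The \emph{components} of $\bi$ are the connected components of this graph. We call $\bi$ \emph{separated} if all its components are singletons.

\subsection{Examples}

\begin{example}[Random fields]
If $\I\subset\mathbb Z^d$, then $\eta=O(m^d)$. Under geometric mixing, $m=C\log n$ with $C$ large makes $\beta$ smaller than any given power of $1/n$.
\end{example}

\begin{example}[Dependency graphs]
Let $\mathbf d$ be the path distance in any dependency graph of the sample, and take $m=1$. Then $\beta=0$, and $\eta$ is the maximal degree plus one. Expanders are allowed.
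\end{example}

\begin{example}[Clustering structure]\label{ex:cluster}
Under one-way clustering, $A$ is block diagonal and positive semidefinite. For a two-way $N\times N$ array with one observation per cell, $\beta=0$, $n=N^2$, $\eta=2N-1$, and $A$ is indefinite.
\end{example}

\subsection{U-statistics kernel}

We let kernels depend on the indices as well as on the observations. Put $\xi_i=(i,X_i)$ and $\xi_\bi=(\xi_{i_1},\dots,\xi_{i_k})$. For a fixed $r\ge2$ we study
\begin{equation}\label{eq:S}
S_n=\sum_{k=1}^r\sum_{\bi\in\I^k}H_k(\xi_\bi).
\end{equation}
Indicators and weights can be included in $H_k$, so this covers U-statistics, V-statistics and their weighted versions.

Let $X^{(0)}=X,X^{(1)},X^{(2)},\dots$ be independent copies of the whole sample, and put $\xi_i^a=(i,X_i^{(a)})$. We call $a$ the \emph{label} of the argument $\xi_i^a$. An \emph{evaluation} of a kernel $H$ is a random variable $H(\xi_{i_1}^{a_1},\dots,\xi_{i_k}^{a_k})$, and $[H]_p$ is the largest $L^p$ norm of an evaluation.

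We call $H$ \emph{degenerate} if, whenever a label is used by exactly one argument, the evaluation has conditional mean zero given the other copies. The usual condition $\E H(\xi_i,y_2,\dots,y_k)=0$, for all $i$ and $y_2,\dots,y_k$, implies this.

\begin{assumption}\label{as:kernel}
The kernels $H_1,\dots,H_r$ are symmetric and degenerate. For some $\delta>0$ there are numbers $0<M_2\le M_4\le M_{4+\delta}<\infty$ such that
\[
\sum_{k=1}^r(n\eta)^{k/2}[H_k]_p\le M_p,\qquad p\in\{2,4,4+\delta\}.
\]
\end{assumption}

\begin{assumption}\label{as:mixing}
$\beta^{\delta/(4+\delta)}(M_{4+\delta}/M_2)^4\le C_0n^{-2r-1}$ for a constant $C_0$.
\end{assumption}

By the Hoeffding decomposition with respect to the marginal laws, every U-statistic \eqref{eq:ustat} with a symmetric kernel and integrable evaluations is a constant plus a statistic \eqref{eq:S} with degenerate kernels. The model therefore includes the non-degenerate, degenerate and mixed regimes.

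\section{Theoretical results}\label{sec:theory}

\subsection{Gaussian chaos approximation}

A pair of neighbouring arguments can have a nonzero mean, and so lowers the effective order of a kernel by two. We first account for this. For $\bi\in\I^k$, let $\mathcal J_l(\bi)$ be the set of $\bj\in\I^{2l}$ for which the components of $(\bi,\bj)$ are the $k$ single positions of $\bi$ and the pairs $(j_1,j_2),\dots,(j_{2l-1},j_{2l})$. It is empty unless $\bi$ is separated. Put $H_0=0$. For $0\le k\le r$, and arguments $y=(y_1,\dots,y_k)$ with indices $\bi$, define
\begin{align*}
\hat K_k(\bi)&=\sum_{l:\,k+2l\le r}\frac{(k+2l)!}{k!\,l!\,2^l}\sum_{\bj\in\mathcal J_l(\bi)}H_{k+2l}(\xi_\bi,\xi_\bj),\\
K_k(y)&=\sum_{l:\,k+2l\le r}\frac{(k+2l)!}{k!\,l!\,2^l}\sum_{\bj\in\mathcal J_l(\bi)}\E H_{k+2l}(y,\xi^1_{j_1},\xi^1_{j_2},\dots,\xi^l_{j_{2l-1}},\xi^l_{j_{2l}}).
\end{align*}
The arrays $\hat K_k$ are computed from the data, and the kernels $K_k$ are their population counterparts.

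Let $\HH$ be the $L^2$ space of the law of the whole sample $X$. For $k\ge1$, the decoupled statistic
\begin{equation}\label{eq:f}
f_k(X^{(1)},\dots,X^{(k)})=\sum_{\bi\in\I^k}K_k(\xi^1_{i_1},\dots,\xi^k_{i_k})
\end{equation}
is an element of $\HH^{\odot k}$. The approximating chaos and its variance are
\[
\C(f)=\sum_{k=1}^rI_k(f_k),\qquad s_n^2=\sum_{k=1}^rk!\,\|f_k\|^2 .
\]
We assume $s_n>0$ and put
\[
\kappa_p=M_p/s_n,\qquad \Lambda_n=\rho\,\kappa_4^2\kappa_2^{r-1}.
\]
Lemma~\ref{lem:moments} gives $\kappa_2\gtrsim1$, so $\rho\kappa_4^2\kappa_2\lesssim\Lambda_n$.

\begin{theorem}\label{thm:chaos}
Under Assumptions~\ref{as:kernel} and~\ref{as:mixing}, for every $\varphi$ whose first three derivatives are bounded by one,
\[
\left|\E\varphi\Big(\frac{S_n-K_0}{s_n}\Big)-\E\varphi\Big(\frac{\C(f)}{s_n}\Big)\right|\lesssim\rho\kappa_4^2\kappa_2 .
\]
Moreover,
\[
d_K\big(S_n,K_0+\C(f)\big)\lesssim(\rho\kappa_4^2\kappa_2)^{1/(3r+1)},\qquad
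\frac{|\E S_n-K_0|}{s_n}+\left|\frac{\Var S_n}{s_n^2}-1\right|\lesssim\rho\kappa_2^2 .
\]
\end{theorem}

The condition $\Lambda_n\to0$ will also suffice for the bootstrap. We describe it for a single degenerate kernel $H=H_r$.

First, let $r=2$, $s_n\gtrsim n$ and $[H]_2\lesssim1$. Then $\Lambda_n^2\lesssim\eta^7[H]_4^4/n$, a term that also appears in Theorem~3.5 of Liu (2026). The Hall-type term $\eta^4\mathbf\Gamma_{m,2}^2$ of that theorem is absent. Assumption~\ref{as:mixing} asks for a higher power of $n$ than Liu's mixing condition. Under geometric mixing this only changes the constant in $m=C\log n$.

Second, if $[H]_4\lesssim1$ and $s_n^2\gtrsim n^r$, it is enough that $\eta^{r^2+r+1}=o(n)$.

Third, if $[H]_4\lesssim1$ and dependence inflates the variance to its largest order $(n\eta)^r$, it is enough that $\eta=o(n)$. This covers the two-way array of Example~\ref{ex:cluster} at that variance order. The requirement $\eta=o(n)$ cannot be dropped: with boundedly many clusters of identical binary observations, a U-statistic takes boundedly many values.

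\subsection{Second-order case}

Let $r=2$ and $H_1=0$. Then
\[
\hat K_0=\sum_{i\sim j}H_2(\xi_i,\xi_j),\qquad \hat K_2(i,j)=H_2(\xi_i,\xi_j)\,\ind\{i\not\sim j\}.
\]
The \emph{spectral bootstrap} has three steps.
\begin{enumerate}
\item Compute the eigenvalues of $A\hat K_2$, which may be complex. Let $x_1,\dots,x_n$ be their real parts, with $|x_1|\ge\dots\ge|x_n|$. Put $\hat s^2=2\tr\{(A\hat K_2)^2\}$.
\item Keep the largest real parts until the estimated variance is used up:
\[
\hat\lambda_l=\operatorname{sign}(x_l)\,\min\Big\{x_l^2,\ \Big(\frac{\hat s^2}{2}-\sum_{k<l}x_k^2\Big)_+\Big\}^{1/2}.
\]
\item Draw independent standard normal $g_l$ and put $S_n^*=\hat K_0+\sum_l\hat\lambda_l(g_l^2-1)$.
\end{enumerate}
Since $\sum_lx_l^2\ge\tr\{(A\hat K_2)^2\}$, the bootstrap variance equals $\hat s^2$ whenever $\hat s^2\ge0$.

\begin{theorem}\label{thm:spectral}
Let $r=2$ and $H_1=0$. If Assumptions~\ref{as:kernel} and~\ref{as:mixing} hold and $\Lambda_n\to0$, then the spectral bootstrap satisfies $d_K^*(S_n^*,S_n)\to_p0$.
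\end{theorem}

The only tuning parameter is $m$. The user need not know whether the statistic is approximately normal, a weighted sum of $\chi^2$ variables, or a sum of the two. If $A$ is positive semidefinite, $S_n^*$ has the law of $\hat K_0+w'\hat K_2w$ with $w\sim N(0,A)$, which is a wild bootstrap. Otherwise the many small eigenvalues of $A\hat K_2$ can overstate the variance, and the second step corrects this.

\subsection{General case}

A \emph{diagram} $F$ is a finite multigraph without loops whose degrees lie in $\{1,\dots,r\}$. Let $|F|$ be its number of vertices. Let $g=(g_1,\dots,g_r)$ be symmetric tensors of orders $1,\dots,r$ over any real separable Hilbert space. Place $g_k$ at each vertex of degree $k$ and contract along the edges. In an orthonormal basis, this gives
\[
t_F(g)=\sum_{(a_e)_{e\in E(F)}}\ \prod_{v\in V(F)}g_{\deg v}\big((a_e)_{e\ni v}\big).
\]
For example, a cycle of length $l$ gives $\tr g_2^l$. We call $g$ \emph{normalised} if $\Var\C(g)=1$.

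\begin{theorem}\label{thm:diagrams}
For every $r$ and $\varepsilon>0$ there is an integer $L=L(r,\varepsilon)$ with the following property. If $g$ and $g'$ are normalised, over Hilbert spaces of any dimensions, and $|t_F(g)-t_F(g')|\le1/L$ for all diagrams with $|F|\le L$, then $d_K(\C(g),\C(g'))\le\varepsilon$.
\end{theorem}

To estimate a diagram, assign an index $i_h\in\I$ to each half-edge $h$ and put
\[
\hat t_F=\sum_{(i_h)}\ \prod_{\{h,h'\}\in E(F)}A_{i_hi_{h'}}\prod_{v\in V(F)}\hat K_{\deg v}\big((i_h)_{h\text{ at }v}\big).
\]
Let $\hat s^2=\sum_kk!\,\hat t_{F_k}$, where $F_k$ consists of two vertices joined by $k$ edges.

For normalised $g$, the vector $(t_F(g))_{|F|\le L}$ has entries in $[-1,1]$ and is continuous in $g$, by Lemma~\ref{lem:network}. Hence there is a finite list $\mathcal G_L$ of normalised finite-dimensional $g$ whose vectors approximate every such vector within $1/L$ in each entry. The list depends only on $r$ and $L$.

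Fix any sequence $L_n\to\infty$. The \emph{diagram bootstrap} is
\begin{equation}\label{eq:match}
\hat g\in\operatorname*{arg\,min}_{g\in\mathcal G_{L_n}}\ \max_{|F|\le L_n}\min\Big\{\frac1{|F|},\ \Big|t_F(g)-\frac{\hat t_F}{\hat s^{|F|}}\Big|\Big\},
\qquad S_n^*=\hat K_0+\hat s\,\C(\hat g),
\end{equation}
where the Gaussian variables are independent of the data. If $\hat s^2\le0$, put $S_n^*=\hat K_0$. Our main result is the following.

\begin{theorem}\label{thm:main}
If Assumptions~\ref{as:kernel} and~\ref{as:mixing} hold and $\Lambda_n\to0$, then
\[
s_n^{-|F|}\{\hat t_F-t_F(f)\}=O_p(\Lambda_n)\qquad\text{for every fixed diagram }F,
\]
and the diagram bootstrap satisfies $d_K^*(S_n^*,S_n)\to_p0$.
\end{theorem}

The theorems hold along arbitrary sequences of networks, laws and kernels. They therefore hold uniformly over any class that satisfies the assumptions with common constants and on which $\sup\Lambda_n\to0$.

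In applications the degenerate kernels usually involve unknown quantities. The next result allows them to be estimated.

\begin{proposition}\label{prop:plugin}
Both bootstraps remain consistent if $\hat K_0,\dots,\hat K_r$ are replaced by symmetric arrays $\tilde K_k$, computed from the data, such that
\[
\eta^{k/2}|\tilde K_k-\hat K_k|=o_p(s_n\kappa_2^{-r}),\qquad 0\le k\le r.
\]
In particular, errors of order $O_p(\rho M_2)$ are allowed.
\end{proposition}

This covers partially degenerate statistics. Suppose the $X_i$ have a common law $P$, and let $P_n$ be their empirical law. Let $U_n$ be the average over distinct indices of a symmetric kernel $h$ of order $r$. Define
\[
\theta=P^{r}h,\qquad h_k(x_1,\dots,x_k)=(\delta_{x_1}-P)\cdots(\delta_{x_k}-P)P^{r-k}h,
\]
and define $\hat h_k$ in the same way with $P_n$ in place of $P$.

\begin{corollary}\label{cor:partial}
Let $2\le q\le r$ and $h_1=\dots=h_{q-1}=0$. Suppose $[h]_{4+\delta}=O(1)$, $\beta^{\delta/(4+\delta)}=O(n^{-2r-1})$ and $\eta^{q^2+q+1}=o(n)$. Suppose also that $s_n^2\gtrsim n^q$ for the U-statistic \eqref{eq:ustat} with kernel $h_q$. Then the diagram bootstrap for that statistic, computed with $\hat h_q$ in place of $h_q$, consistently estimates the law of
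\[
\binom rq^{-1}\frac{n!}{(n-q)!}\,(U_n-\theta)
\]
in Kolmogorov distance. If $q=2$, so does the spectral bootstrap.
\end{corollary}

For instance, distance covariance and Hoeffding's $D$ have $\theta=0$ and $h_1=0$ when the two variables under test are independent. The corollary gives critical values for them under network dependence.

\section{Application: nonparametric specification test}\label{sec:test}

We observe $(Y_i,Z_i)$, with $Z_i\in\R^d$, and test
\[
\mathbb H_0:\quad Y_i=R_i'\gamma+u_i,\qquad \E[u_i\mid Z_i]=0,
\]
where $R_i=R(Z_i)$ for a known vector-valued function $R$. For a smoothing function $\psi$ and a bandwidth $b$, put
\[
k(z,z')=b^{-d/2}\psi\Big(\frac{z-z'}b\Big),\qquad k^\circ_{ij}=k(Z_i,Z_j)\ind\{i\not\sim j\}.
\]
Let $\hat P$ be the least-squares residual projection and $\hat u=\hat PY$. Define
\[
\tilde K_2(i,j)=\hat u_i\hat u_j(\hat Pk^\circ\hat P)_{ij}\ind\{i\not\sim j\},\qquad T_n=\sum_{i,j}\tilde K_2(i,j).
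\]
This is a projected version of the statistic of Zheng (1996), with neighbouring pairs left out. For fixed $b$ and positive definite $\psi$, it is of the integrated conditional moment type of Bierens (1982); see Fan and Li (2000). Let $c^*_\alpha$ be the $(1-\alpha)$-quantile of the spectral bootstrap computed from $\tilde K_2$ and $\tilde K_0=0$.

\begin{assumption}\label{as:test}
The pairs $(u_i,Z_i)$ have a common law that does not depend on $n$. The density of $Z_i$, the function $R$ and $\E[u_i^{10}\mid Z_i]$ are bounded, and $Q=\E R_iR_i'$ is invertible. The function $\psi$ is bounded, integrable and even, and $b=O(1)$.
\end{assumption}

Put $a(z)=Q^{-1}\E[R_ik(Z_i,z)]$, $B=\E[a(Z_i)R_i']Q^{-1}$ and $a_i=a(Z_i)$. The population kernel is
\begin{equation}\label{eq:oracle}
H_2(\xi_i,\xi_j)=u_iu_j(k^\circ_{ij}+v_{ij})\ind\{i\not\sim j\},\qquad v_{ij}=-R_i'a_j-a_i'R_j+R_i'BR_j .
\end{equation}

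\begin{theorem}\label{thm:test}
Suppose $\mathbb H_0$ and Assumption~\ref{as:test} hold, $\beta=O(n^{-35})$, $\eta^7=o(nb^d)$, and $s_n\gtrsim n$ for the kernel \eqref{eq:oracle}. Then $\Prob(T_n>c_\alpha^*)\to\alpha$ for every $\alpha\in(0,1)$.
\end{theorem}

The test of Liu (2026) needs no knowledge of the network, but it requires $b\to0$ and bounded joint densities for the regressors of different units. Theorem~\ref{thm:test} uses the network and needs neither condition. Neighbouring units may have equal or nearly equal regressors, as happens with cluster-level covariates and with measures of location.

\section{Conclusion}\label{sec:conclusion}

Asymptotic normality is not needed for inference with degenerate U-statistics under cross-sectional dependence. One condition, $\Lambda_n\to0$, gives both a Gaussian chaos approximation and a consistent estimate of its law, in every order and for every network geometry.

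Some questions remain. We prove no rate for the bootstrap distribution. For $r\ge3$ the procedure is a finite search, but we do not give an efficient construction of the lists $\mathcal G_L$. Finally, Theorem~\ref{thm:chaos} covers the mixed regime, whereas the bootstrap needs the Hoeffding projections to be known or estimable as in Proposition~\ref{prop:plugin}. This can fail when an unknown lower-order projection contributes as much as a higher-order one.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Arcones, M. A. and Gin\'e, E. (1992). On the bootstrap of U and V statistics. \emph{Ann. Statist.} 20, 655--674.
\item Assaad, O. J. (2026). Weak limits of multiple Wiener integrals: representation, extraction, and realization. arXiv:2608.12492.
\item Barbour, A. D., Karo\'nski, M. and Ruci\'nski, A. (1989). A central limit theorem for decomposable random variables with applications to random graphs. \emph{J. Combin. Theory B} 47, 125--145.
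\item Barthel, E. and Jentsch, C. (2026). Generalized U-statistics with sample-size-dependent kernels: limit theorems and bootstrap consistency. arXiv:2612.39910.
\item Berg, C. (1988). The cube of a normal distribution is indeterminate. \emph{Ann. Probab.} 16, 910--913.
\item Bierens, H. J. (1982). Consistent model specification tests. \emph{J. Econometrics} 20, 105--134.
\item Cai, L. and Hu, Q. (2026). Approximation theorems for high-dimensional canonical U-statistics: Gaussian chaos and phase transition. arXiv:2609.20529.
\item Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8, 233--248.
\item Dehling, H. and Mikosch, T. (1994). Random quadratic forms and the bootstrap for U-statistics. \emph{J. Multivariate Anal.} 51, 392--413.
\item Dehling, H., Sharipov, O. Sh. and Wendler, M. (2015). Bootstrap for dependent Hilbert space-valued random variables with application to von Mises statistics. \emph{J. Multivariate Anal.} 133, 200--215.
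\item Dynkin, E. B. and Mandelbaum, A. (1983). Symmetric statistics, Poisson point processes, and multiple Wiener integrals. \emph{Ann. Statist.} 11, 739--745.
\item Fan, Y. and Li, Q. (2000). Consistent model specification tests: kernel-based tests versus Bierens' ICM tests. \emph{Econometric Theory} 16, 1016--1041.
\item Gretton, A., Fukumizu, K., Harchaoui, Z. and Sriperumbudur, B. (2009). A fast, consistent kernel two-sample test. \emph{Adv. Neural Inf. Process. Syst.} 22.
\item Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. \emph{J. Multivariate Anal.} 14, 1--16.
\item Herry, R., Malicet, D. and Poly, G. (2024). Limit distributions for polynomials with independent and identically distributed entries. arXiv:2412.06749.
\item Hounyo, U., Lin, J. and Song, X. (2026). Specification testing for dyadic regression models. arXiv:2607.26366.
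\item Huang, K. H., Austern, M. and Orbanz, P. (2024). Gaussian universality for approximately polynomial functions of high-dimensional data. arXiv:2403.10711.
\item Kato, T. (1976). \emph{Perturbation Theory for Linear Operators}, 2nd ed. Springer.
\item Kojevnikov, D. (2021). The bootstrap for network dependent processes. arXiv:2101.12312.
\item Kojevnikov, D., Marmer, V. and Song, K. (2021). Limit theorems for network dependent random variables. \emph{J. Econometrics} 222, 882--908.
\item LeMinh, T. (2026). Uniform inference for U-statistics of exchangeable arrays under degeneracy. arXiv:2611.11388.
\item Leucht, A. and Neumann, M. H. (2013). Dependent wild bootstrap for degenerate U- and V-statistics. \emph{J. Multivariate Anal.} 117, 257--280.
\item Leung, M. P. (2023). Network cluster-robust inference. \emph{Econometrica} 91, 641--667.
\item Liu, W. (2026). Normal approximation for U-statistics with cross-sectional dependence. \emph{J. Econometrics} 258, 106325. arXiv:2411.16978.
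\item Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. \emph{Ann. of Math.} 171, 295--341.
\item Nourdin, I. and Peccati, G. (2012). \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press.
\item Regts, G. and Schrijver, A. (2016). Compact orbit spaces in Hilbert spaces and limits of edge-colouring models. \emph{European J. Combin.} 52, 389--395.
\item Rio, E. (2017). \emph{Asymptotic Theory of Weakly Dependent Random Processes}. Springer.
\item R\"ollin, A. (2013). Stein's method in high dimensions with applications. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 49, 529--549.
\item Shao, X. (2010). The dependent wild bootstrap. \emph{J. Amer. Statist. Assoc.} 105, 218--235.
\item Tsyawo, E. S. (2026). Limit theory for U-statistics under clustered and weakly dependent data. arXiv:2608.18443.
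\item Yoshihara, K. (1976). Limiting behavior of U-statistics for stationary, absolutely regular processes. \emph{Z. Wahrsch. verw. Gebiete} 35, 237--252.
\item Zheng, J. X. (1996). A consistent test of functional form via nonparametric estimation techniques. \emph{J. Econometrics} 75, 263--289.
\end{list}}

\appendix
\section{Proofs}

\subsection{Lemmas}

We use three facts about Gaussian chaos. The first two are in Nourdin and Peccati (2012, Chapter~2), and the third follows from Carbery and Wright (2001, Theorem~8).
\begin{itemize}
\item[(G1)] Integrals of different orders are orthogonal, $\E I_k(g)^2=k!\|g\|^2$, and $\|I_k(g)\|_p\le(p-1)^{k/2}\|I_k(g)\|_2$ for $p\ge2$.
\item[(G2)] Let $D$ be the Malliavin derivative and $D^*$ its adjoint. For $g\in\HH^{\odot k}$, regard $I_{k-1}(g)$ as $\HH$-valued. Then $DI_k(g)=kI_{k-1}(g)$ and $D^*I_{k-1}(g)=I_k(g)$.
\item[(G3)] For normalised $g$ and $t>0$, $\sup_x\Prob(|\C(g)-x|\le t)\lesssim t^{1/r}$.
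\end{itemize}

The first lemma is the sparsity bound of Liu (2026).

\begin{lemma}\label{lem:count}
For $c\le\ell$, the number of vectors in $\I^\ell$ with at most $c$ components is $O(n^c\eta^{\ell-c})$.
\end{lemma}
\begin{proof}
Choose a rooted spanning forest on the positions. Each root has $n$ possible values, and each other position has at most $\eta$ given its parent. Finally use $\eta\le n$.
\end{proof}

Next we recall an inequality in the style of Yoshihara (1976). Suppose $\beta(\sigma(U),\sigma(V))\le\beta$. Berbee's lemma (Rio, 2017, Lemma~5.1) gives a copy $\tilde U$ of $U$, independent of $V$, with $\Prob(U\ne\tilde U)\le\beta$. By H\"older's inequality,
\begin{equation}\label{eq:berbee}
|\E\Psi(U,V)-\E\Psi(\tilde U,V)|\le\beta^{\delta/(4+\delta)}\big(\|\Psi(U,V)\|_{1+\delta/4}+\|\Psi(\tilde U,V)\|_{1+\delta/4}\big).
\end{equation}
Adjoining to $V$ variables that are independent of $(U,V)$ does not change the mixing coefficient.

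Call a kernel $H$ of order $k\le r$ \emph{admissible} if $[H]_p\lesssim(n\eta)^{-k/2}M_p$ for $p\in\{2,4,4+\delta\}$. Each $H_k$ is admissible. So is each $K_k$, by Jensen's inequality and $|\mathcal J_l(\bi)|\le(n\eta)^l$. For $k\ge1$, $K_k$ is also symmetric and degenerate, and it vanishes unless its indices are separated.

\begin{lemma}\label{lem:relabel}
Let $\Psi$ be a product of $p\le4$ evaluations of admissible kernels, with $\ell$ arguments in total. Fix a label $a$ and a set $J$ of at most two indices. Suppose that no argument $\xi_i^a$ with $i\notin J$ has a neighbour in $J$. Giving the arguments $\xi_j^a$, $j\in J$, one common unused label changes $\E\Psi$ by
\begin{equation}\label{eq:negligible}
O\big(n^{-2r-1}(n\eta)^{-\ell/2}M_2^p\big).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:berbee} and H\"older's inequality, the change is $O(\beta^{\delta/(4+\delta)}(n\eta)^{-\ell/2}M_{4+\delta}^p)$. Apply Assumption~\ref{as:mixing} and $M_2\le M_{4+\delta}$.
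\end{proof}

We call a quantity of size \eqref{eq:negligible} \emph{negligible}. Since $\ell\le4r$, a sum of negligible terms with total weight $O(n^\ell)$ is $O(M_2^p/n)=O(\rho^2M_2^p)$.

Suppose that an argument of a degenerate kernel is not a neighbour of any other argument of $\Psi$ with the same label. Then $\E\Psi$ is itself negligible, because the expectation is zero once that argument has a new label.

\begin{lemma}\label{lem:moments}
Let $H$ be admissible and degenerate, of order $k$. Fix all the labels and $e$ of the indices of an evaluation, and sum over the other indices in any subset of $\I^{k-e}$. For $p\in\{2,4\}$, the sum has $L^p$ norm $O((n\eta)^{-e/2}M_p)$. Symmetry is not needed, and degeneracy is needed only in the summed arguments.
\end{lemma}
\begin{proof}
Expand the $p$th power. A term is negligible if some summed index has no neighbour among the other summed or fixed indices. There are at most $n^{p(k-e)}$ such terms, so by \eqref{eq:negligible} they total $O((n\eta)^{-pe/2}M_2^p)$.

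In the other terms, each component without a fixed index has at least two positions. In a component with a fixed index, each summed position has $O(\eta)$ choices along a spanning tree, and $\eta\le\sqrt{n\eta}$. Hence there are $O((n\eta)^{p(k-e)/2})$ such terms. Each is at most $[H]_p^p$ in absolute value.
\end{proof}

Taking $e=0$ in \eqref{eq:f} gives $s_n\lesssim M_2$. Put $S^\circ=\sum_{k\ge1}\sum_\bi K_k(\xi_\bi)$.

\begin{lemma}\label{lem:reduction}
The following bounds hold.
\begin{enumerate}
\item[(a)] $\|S_n-K_0-S^\circ\|_2\lesssim\rho M_2$.
\item[(b)] $\eta^k\E\sum_\bi\{\hat K_k(\bi)-K_k(\xi_\bi)\}^2\lesssim\rho^2M_2^2$ for $0\le k\le r$.
\item[(c)] $|\E S^\circ|\lesssim M_2/n$ and $|\E(S^\circ)^2-s_n^2|\lesssim\rho M_2^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\bi\in\I^q$, put $e_\bi=H_q(\xi_\bi)$ if $\bi$ has a component of size at least three. Otherwise, let $e_\bi$ be $H_q(\xi_\bi)$ minus the variable obtained by giving each component of size two its own new label and integrating over those copies. Each $\E e_\bi e_{\bi'}$ is a signed sum of at most four expectations of the kind covered by Lemma~\ref{lem:relabel}.

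(a) There are $(k+2l)!/(k!\,l!\,2^l)$ partitions of $k+2l$ positions into $k$ singletons and $l$ pairs. By symmetry, therefore,
\[
S_n-K_0-S^\circ=\sum_{q\le r}\sum_{\bi\in\I^q}e_\bi .
\]
Fix $q$ and consider $\E e_\bi e_{\bi'}$. It is negligible if $(\bi,\bi')$ has a singleton component. It is also negligible if all components of $(\bi,\bi')$ have size two. Indeed, each pair of $\bi$ is then a component of $(\bi,\bi')$, and relabelling these pairs one at a time turns the first term of $e_\bi$ into the second.

In all other cases $(\bi,\bi')$ has at most $q-1$ components. There are $O(\rho^2(n\eta)^q)$ such vectors, and each contributes $O([H_q]_2^2)$.

(b) For fixed $\bi$, the difference is a linear combination of the sums $\sum_{\bj\in\mathcal J_l(\bi)}e_{(\bi,\bj)}$ with $l\ge1$. By the same relabelling, $\E e_{(\bi,\bj)}e_{(\bi,\bj')}$ is negligible unless an entry of $\bj$ is a neighbour of an entry of $\bj'$. This leaves $O(\rho^2(n\eta)^{2l})$ pairs $(\bj,\bj')$, each contributing $O([H_{k+2l}]_2^2)$. Sum over the $n^k$ values of $\bi$ and multiply by $\eta^k$.

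(c) Every term of $\E S^\circ$ is negligible. In $\E K_k(\xi_\bi)K_l(\xi_\bj)$, vectors $(\bi,\bj)$ with a singleton component give negligible terms. Those with no singleton and a component of size at least three have at most $(k+l-1)/2$ components, so they contribute $O(\rho M_2^2)$.

In the remaining terms all components are pairs. Since $\bi$ and $\bj$ are separated, $k=l$ and the pairs match $\bi$ with $\bj$. Let $\mathcal P_k$ be the set of $(\bi,\bj)$ whose components are $(i_1,j_1),\dots,(i_k,j_k)$. Relabelling the pairs gives
\[
\E(S^\circ)^2=\sum_kk!\sum_{(\bi,\bj)\in\mathcal P_k}\E K_k(\xi^1_{i_1},\dots,\xi^k_{i_k})K_k(\xi^1_{j_1},\dots,\xi^k_{j_k})+O(\rho M_2^2).
\]
The inner sum extended to all $(\bi,\bj)$ is $\|f_k\|^2$. An added term is negligible if some $i_a\not\sim j_a$. Otherwise it has at most $k-1$ components, and such terms total $O(\rho^2M_2^2)$.
\end{proof}

\begin{lemma}\label{lem:network}
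Place a Hilbert--Schmidt tensor at each vertex of a loopless multigraph, and an operator of norm at most one on each edge. The full contraction is at most the product of the norms of the tensors in absolute value.
\end{lemma}
\begin{proof}
Absorb each operator into one of its endpoints. Merge two vertices by contracting all the edges between them. By the Cauchy--Schwarz inequality, the new tensor has norm at most the product of the two norms. No loop is created, so we can repeat.
\end{proof}

\subsection{Gaussian chaos approximation}

\begin{proof}[Proof of Theorem~\ref{thm:chaos}]
Rescale so that $s_n=1$ and $M_p=\kappa_p\gtrsim1$. The mean and variance bounds follow from Lemma~\ref{lem:reduction}. By part (a) of that lemma, it suffices to compare $S^\circ$ with $\C(f)$.

\paragraph{Interpolation.}
Take the underlying Gaussian process independent of all copies of $X$. For a kernel $K$, let $TK$ be its decoupled statistic, as in \eqref{eq:f}; in order zero put $TK=K$. For symmetric $K$ of order $k$, $B\subset\I$ and $\theta\in[0,\pi/2]$, define
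\[
Z^B(K)=\sum_{a=0}^k\binom ka\cos^a\theta\,\sin^{k-a}\theta\sum_{\bi\in(\I\setminus B)^a}I_{k-a}\big(TK(\xi_\bi,\cdot)\big).
\]
Put
\begin{gather*}
W^B=\sum_{k\ge1}Z^B(K_k),\qquad V^B(y)=\sum_{k\ge1}kZ^B(K_k(y,\cdot)),\\
U^B(y,y')=\sum_{k\ge2}k(k-1)Z^B(K_k(y,y',\cdot)).
\end{gather*}
We use jointly measurable versions, and omit $B$ when it is empty. Then $W=S^\circ$ at $\theta=0$ and $W=\C(f)$ at $\theta=\pi/2$.

Differentiating the coefficients and using (G2) conditionally on $X$, we obtain
\[
\frac{dW}{d\theta}=-\sin\theta\sum_iV(\xi_i)+\cos\theta\,D^*(TV),\qquad DW=\sin\theta\;TV .
\]
The squared norm $\|TV\|^2$ is the expectation of $(\sum_iV(\xi_i^1))^2$ over $X^{(1)}$. Duality and the chain rule therefore give
\begin{equation}\label{eq:derivative}
\frac{d}{d\theta}\E\varphi(W)=-\sin\theta\Big\{\sum_i\E\varphi'(W)V(\xi_i)-\cos\theta\sum_{i,j}\E\varphi''(W)V(\xi_i^1)V(\xi_j^1)\Big\}.
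\end{equation}
We show that the expression in braces is $O(\rho\kappa_4^2\kappa_2)$, uniformly in $\theta$.

\paragraph{Moment bounds.}
Let $p\in\{2,4\}$, put $v_p=\kappa_p/\sqrt{n\eta}$, and let $y,y'$ be of the form $\xi_i$ or $\xi_i^1$. For a random tensor $u$ independent of the Gaussian process, (G1) gives $\E|I_l(u)|^p\lesssim\E\|u\|^p$. By Jensen's inequality, this is at most the $p$th absolute moment of $u$ evaluated at $l$ new copies of $X$. Hence Lemma~\ref{lem:moments}, with $e=1$ and $e=2$, yields
\[
\|V^B(y)\|_p\lesssim v_p,\qquad\|U^B(y,y')\|_p\lesssim\kappa_p/(n\eta).
\]
The kernels vanish on repeated indices, so for $j\notin B$,
\begin{equation}\label{eq:remove}
W^B-W^{B\cup\{j\}}=\cos\theta\,V^B(\xi_j),\qquad V^B(y)-V^{B\cup\{j\}}(y)=\cos\theta\,U^B(y,\xi_j).
\end{equation}
Removing one index at a time, we get, for $|B|\le2\eta$,
\begin{equation}\label{eq:increments}
\|W-W^B\|_p\lesssim\rho\kappa_p,\qquad\|V(y)-V^B(y)\|_p\lesssim\rho v_p .
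\end{equation}
Minkowski's inequality and (G1) also give $\|V^B(y)\|_{4+\delta}\lesssim n^{r/2-1}M_{4+\delta}$. By Assumption~\ref{as:mixing}, all the uses of \eqref{eq:berbee} below therefore cost $O(\kappa_2^2/n)$ in total.

\paragraph{The first neighbourhood.}
The kernels vanish on neighbouring indices, so $V(\xi_i)=V^{\N_i}(\xi_i)$. Apart from $X_i$, the product $\varphi'(W^{\N_i})V^{\N_i}(\xi_i)$ involves only observations outside $\N_i$. By \eqref{eq:berbee} we may replace $\xi_i$ by $\xi_i^1$, and then the mean is zero by degeneracy.

By Taylor's theorem,
\[
\varphi'(W)-\varphi'(W^{\N_i})=\varphi''(W)(W-W^{\N_i})+O\big((W-W^{\N_i})^2\big).
\]
After multiplication by $V(\xi_i)$ and summation, the remainders contribute $O(nv_2\rho^2\kappa_4^2)=O(\rho\kappa_4^2\kappa_2)$. By \eqref{eq:remove}, $W-W^{\N_i}=\cos\theta\sum_{j\in\N_i}V^{B_{ij}}(\xi_j)$ for some sets $B_{ij}\subset\N_i$. Hence
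\[
\sum_i\E\varphi'(W)V(\xi_i)=\cos\theta\sum_{i\sim j}\E\varphi''(W)V(\xi_i)V^{B_{ij}}(\xi_j)+O(\rho\kappa_4^2\kappa_2).
\]

\paragraph{The second neighbourhood.}
Fix $i\sim j$ and put $B=\N_i\cup\N_j$. By \eqref{eq:increments} and H\"older's inequality, the summand differs from
\[
\E\varphi''(W^B)V^B(\xi_i)V^B(\xi_j)
\]
by $O(\rho\kappa_2v_4^2+\rho v_2^2)$. In this expression, \eqref{eq:berbee} lets us replace $(\xi_i,\xi_j)$ by $(\xi_i^1,\xi_j^1)$. We then remove the superscripts $B$, again at cost $O(\rho\kappa_2v_4^2+\rho v_2^2)$. There are at most $n\eta$ pairs, so the total cost is $O(\rho\kappa_4^2\kappa_2)$.

We have now obtained the terms with $i\sim j$ of the second sum in \eqref{eq:derivative}. For $i\not\sim j$, \eqref{eq:berbee} lets us replace $\xi_i^1$ by $\xi_i^2$, which makes the term zero. Integrating \eqref{eq:derivative} proves the first bound.

Finally, put $\varepsilon=\rho\kappa_4^2\kappa_2$, which we may assume is at most one. Smoothing an indicator at scale $t\le1$ and using (G3) bounds the Kolmogorov distance by $O(\varepsilon t^{-3}+t^{1/r})$. Take $t=\varepsilon^{r/(3r+1)}$.
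\end{proof}

\subsection{Diagrams determine the law}

The idea is to build the chaos in finitely many conditionally Gaussian steps. Each step has light tails, so polynomial approximation is valid one step at a time.

\begin{proof}[Proof of Theorem~\ref{thm:diagrams}]
In this proof we allow a scalar component $g_0$, and allow diagrams to have isolated vertices, which carry $g_0$. Let $\mathcal A$ be the linear span of the constant function and the functions $t_F$. It is an algebra, because disjoint unions of diagrams correspond to products. It contains $N(g)=\sum_{k=0}^r\|g_k\|^2$. By Lemma~\ref{lem:network}, each element of $\mathcal A$ is bounded in absolute value by a polynomial in $N$.

Let $\bar{\mathcal A}$ be the class of functions that are uniform limits of elements of $\mathcal A$ on each ball $\{N\le R\}$. Uniformity here is also over all Hilbert spaces. The class is closed under such limits.

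Let $G$ be an isonormal Gaussian process, let $0<\tau\le1$, and put $g_{r+1}=0$. Define the random update
\[
(\Theta g)_k=g_k+\tau(k+1)\,g_{k+1}(G,\cdot),\qquad0\le k\le r,
\]
where $g_{k+1}(G,\cdot)$ is the Gaussian tensor obtained by applying $G$ to one argument.

\paragraph{Step 1: if $p\in\mathcal A$, then $g\mapsto\E p(\Theta g)$ is in $\mathcal A$.}
Expand $t_F(\Theta g)$ by choosing one of the two summands at each vertex. Wick's formula pairs the occurrences of $G$, and each pair adds an edge. A vertex has at most one occurrence, so no loop arises. The coefficients do not depend on the dimension. This proves the claim in finite dimensions, and Lemma~\ref{lem:network} extends it by continuity.

\paragraph{Step 2: if $\Psi\in\bar{\mathcal A}$ is bounded, then $g\mapsto\E\Psi(\Theta g)$ is in $\bar{\mathcal A}$.}
Fix $R>0$ and put $c=1/(8r^2R)$. A centred Gaussian vector $Y$ with $\E\|Y\|^2\le v$ satisfies $\E e^{\|Y\|^2/(4v)}\le\sqrt2$, as one sees by diagonalising its covariance. Apply this to $Y=\Theta g-g$ with $v=r^2R$. Since $N(\Theta g)\le2N(g)+2\|Y\|^2$,
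\begin{equation}\label{eq:exponential}
\sup_{N(g)\le R}\E e^{cN(\Theta g)}\le2 .
\end{equation}

Given $\varepsilon>0$, choose $R'>0$ with $\sup|\Psi|\le\varepsilon e^{cR'}$. Choose $p\in\mathcal A$ with $|\Psi-p|\le\varepsilon$ on $\{N\le R'+1\}$. Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to one on $[0,R']$ and to zero beyond $R'+1$. Then, everywhere,
\[
|\Psi-\chi(N)p|\le2\varepsilon e^{cN},\qquad|p|\le C_pe^{cN/2}
\]
for some constant $C_p$.

The functions $q(x)e^{-cx/2}$, with $q$ a polynomial, are dense in $C_0[0,\infty)$. Indeed, a finite signed measure that annihilates them has a Laplace transform that is analytic in the right half-plane and vanishes to all orders at $c/2$, so the measure is zero. We can therefore choose $q$ with $|\chi(x)-q(x)|\le\varepsilon e^{cx/2}/C_p$ for all $x\ge0$.

Now $p'=q(N)p\in\mathcal A$ satisfies $|\Psi-p'|\le3\varepsilon e^{cN}$ everywhere. By \eqref{eq:exponential},
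\[
\sup_{N(g)\le R}|\E\Psi(\Theta g)-\E p'(\Theta g)|\le6\varepsilon .
\]
Step 1 gives the claim.

\paragraph{Step 3: iteration.}
Let $\varphi$ be bounded and Lipschitz. By the Weierstrass theorem, $g\mapsto\varphi(g_0)$ is in $\bar{\mathcal A}$. Apply $J$ updates with independent $G_1,\dots,G_J$ and $\tau=J^{-1/2}$. The final scalar component is
\[
\C_J(g)=g_0+\sum_{k=1}^rJ^{-k/2}\sum_{j_1,\dots,j_k\le J\text{ distinct}}g_k(G_{j_1},\dots,G_{j_k}).
\]
By Step 2, applied $J$ times, $g\mapsto\E\varphi(\C_J(g))$ is in $\bar{\mathcal A}$.

Realise $\C(g)$ with the isonormal process $J^{-1/2}\sum_jG_j$. Over $\HH\otimes\R^J$, its $k$th kernel is $g_k$ tensored with the constant array $J^{-k/2}$. The $k$th kernel of $\C_J(g)$ is obtained by deleting the entries with a repeated index. By (G1),
\[
\E\{g_0+\C(g)-\C_J(g)\}^2\le r!\,r^2N(g)/J .
\]
Letting $J\to\infty$ shows that $g\mapsto\E\varphi(g_0+\C(g))$ is in $\bar{\mathcal A}$.

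\paragraph{Step 4: conclusion.}
Take $g_0=0$, so that diagrams with an isolated vertex vanish. By (G3) and Chebyshev's inequality, there are finitely many bounded Lipschitz functions, depending only on $(r,\varepsilon)$, with the following property. If their expectations under two normalised chaoses differ by at most $\varepsilon/4$, then the Kolmogorov distance is at most $\varepsilon$.

Normalised $g$ satisfy $N(g)\le1$. On this ball, each of these expectations is within $\varepsilon/16$ of a fixed finite linear combination of diagrams and a constant. The result follows for $L$ large enough.
\end{proof}

\subsection{Consistency of the diagram bootstrap}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Again take $s_n=1$.

\paragraph{A common space for the sample and the population.}
Let $\mathfrak K=\HH\oplus\R^n$. Define a random symmetric tensor $\bK_k\in\mathfrak K^{\odot k}$ as follows. Its component with $a$ arguments in $\R^n$, at coordinates $\bi\in\I^a$, and $k-a$ arguments in $\HH$ is
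\[
\eta^{a/2}\,TK_k(\xi_\bi,\cdot).
\]
Let $\hat\bK_k$ be the same tensor with its $(\R^n)^{\otimes k}$ component replaced by $\eta^{k/2}\hat K_k$. Lemma~\ref{lem:moments} with $e=a$, and Lemma~\ref{lem:reduction}(b), give
\begin{equation}\label{eq:joint}
\E\|\bK_k\|^2\lesssim\kappa_2^2,\qquad\E\|\hat\bK_k-\bK_k\|^2\lesssim\rho^2\kappa_2^2 .
\end{equation}
On $\mathfrak K$ define
\[
\Pi=\mathrm{id}\oplus0,\qquad\hat\Pi=0\oplus(A/\eta),\qquad\Delta=\hat\Pi-\Pi .
\]
All three have operator norm at most one. Place the tensors $\hat\bK_k$ at the vertices of $F$. The contraction equals $t_F(f)$ if every edge carries $\Pi$, and equals $\hat t_F$ if every edge carries $\hat\Pi$.

\paragraph{Two-vertex contractions.}
Contract $\bK_k$ with $\bK_l$ along one or more edges. Let each of these edges carry $\Pi$ or $\Delta$, with at least one $\Delta$. We claim that the resulting tensor $\mathbf C$ satisfies
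\begin{equation}\label{eq:twovertex}
\E\|\mathbf C\|^2\lesssim\rho^2\kappa_4^4 .
\end{equation}
The squared norm is a contraction with four vertices and $k+l$ edges. The edges joining the two copies of $\mathbf C$ carry the identity. Single out one $\Delta$-edge. On every other edge, write the operator as a signed sum of $\Pi$, $\hat\Pi$ and $\mathrm{id}-\Pi$.

Each resulting expectation is a weighted sum of expectations of products of four evaluations. An edge supplies two arguments, with indices $(i,j)$, according to this table.
\[
\begin{array}{c|c|c}
\text{operator}&\text{weight}&\text{label of both arguments}\\\hline
\Pi&1&\text{a label used only by this edge}\\
\hat\Pi&\ind\{i\sim j\}&0\\
\mathrm{id}-\Pi&\eta\,\ind\{i=j\}&0
\end{array}
\]
The total weight is $O(n^{2(k+l)})$, so negligible terms contribute $O(\rho^2\kappa_2^4)$.

A term is negligible if $i\not\sim j$ on some $\Pi$-edge, including the $\Pi$ part of the distinguished edge. After these terms are discarded, each edge has total weight at most $n\eta$. For each $i\sim j$, the distinguished edge gives the difference between using label $0$ and using a new label.

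By Lemma~\ref{lem:relabel}, this difference is negligible unless $i$ or $j$ is a neighbour of an index on another edge. Given the other indices, there are $O(\eta^2)$ such pairs. The remaining terms thus total at most a constant times
\[
(n\eta)^{k+l-1}\eta^2[K_k]_4^2[K_l]_4^2\lesssim\rho^2\kappa_4^4,
\]
which proves \eqref{eq:twovertex}.

Let $\hat\varepsilon$ be the largest norm of these finitely many two-vertex contractions, formed with $\hat\bK$ in place of $\bK$. Put $\hat\kappa=\max\{1,\max_k\|\hat\bK_k\|\}$. By \eqref{eq:joint}, \eqref{eq:twovertex} and bilinearity,
\begin{equation}\label{eq:omega}
\hat\varepsilon=O_p(\rho\kappa_4^2),\qquad\hat\kappa=O_p(\kappa_2),\qquad\omega:=\hat\varepsilon\hat\kappa^{r-1}=O_p(\Lambda_n).
\end{equation}

\paragraph{Arbitrary diagrams.}
This step is deterministic. Write $\hat\Pi=\Pi+\Delta$ on each edge. Then $\hat t_F-t_F(f)$ is a sum, over nonempty sets $\mathcal E\subset E(F)$, of contractions with $\Delta$ on $\mathcal E$ and $\Pi$ elsewhere. Fix $\mathcal E$.

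At a vertex that does not meet $\mathcal E$, all edges carry $\Pi=\Pi^2$. Its tensor can therefore be replaced by $f_k$, whose norm is at most one.

Choose a minimal subset of $\mathcal E$ that covers all the other vertices. By minimality it is a disjoint union of $p\ge1$ stars, each with between $1$ and $r$ leaves. In each star, merge the centre with one leaf by contracting all edges of $F$ between them. The merged tensor has norm at most $\hat\varepsilon$. Each of the at most $r-1$ other leaves has norm at most $\hat\kappa$.

Lemma~\ref{lem:network} now bounds the term by $\omega^p$. Hence
\begin{equation}\label{eq:alldiagrams}
|\hat t_F-t_F(f)|\le2^{|E(F)|}\omega\qquad\text{for all $F$, whenever }\omega\le1 .
\end{equation}
Together with \eqref{eq:omega}, this proves the first assertion and gives $\hat s\to_p1$.

\paragraph{The bootstrap law.}
Let $\mathcal D(g)$ be the criterion minimised in \eqref{eq:match}. Diagrams with more than $L$ vertices contribute at most $1/L$ to it, so \eqref{eq:alldiagrams} gives $\mathcal D(f)\to_p0$. By the choice of $\mathcal G_{L_n}$,
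\[
\mathcal D(\hat g)\le\mathcal D(f)+1/L_n\to_p0 .
\]
Thus $t_F(\hat g)-t_F(f)\to_p0$ for each fixed $F$. Theorem~\ref{thm:diagrams} gives $d_K^*(\C(\hat g),\C(f))\to_p0$.

Lemma~\ref{lem:reduction}(b) gives $\hat K_0-K_0\to_p0$. By (G3) and Chebyshev's inequality, the errors in location and scale do not affect convergence in Kolmogorov distance. Theorem~\ref{thm:chaos} completes the proof.
\end{proof}

\subsection{Consistency of the spectral bootstrap}

\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
Use the notation of Section~\ref{app:main}, and regard $\hat\bK=\hat\bK_2$ and $f_2$ as self-adjoint Hilbert--Schmidt operators. Then
\[
\|\hat\bK\Delta\hat\bK\|\le\hat\varepsilon,\qquad\|\hat\bK\|\le\hat\kappa,\qquad\omega=\hat\varepsilon\hat\kappa\to_p0 .
\]
For $t\in[0,1]$, let $N_t=\hat\bK(\Pi+t\Delta)$, acting on the complexification of $\mathfrak K$. Counting algebraic multiplicities, $N_0$ has the same nonzero eigenvalues as $f_2$, and $N_1$ has the same nonzero eigenvalues as $A\hat K_2$.

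\paragraph{Location of the eigenvalues.}
Suppose $N_tv=zv$ with $\|v\|=1$ and $|z|^2>2\omega$. The operator $\Pi+t\Delta$ has norm at most one, and
\[
\hat\bK\Delta v=z^{-1}\hat\bK\Delta\hat\bK(\Pi+t\Delta)v .
\]
Hence $\|\hat\bK\Pi v-zv\|\le\hat\varepsilon/|z|$. With $u=\Pi v$, this implies
\[
\|(f_2-z)u\|\le\hat\varepsilon/|z|,\qquad\hat\kappa\|u\|\ge|z|-\hat\varepsilon/|z|\ge|z|/2 .
\]
Since $f_2$ is self-adjoint,
\begin{equation}\label{eq:location}
\operatorname{dist}(z,\operatorname{spec}f_2)\le2\omega/|z|^2 .
\end{equation}

\paragraph{Multiplicities.}
Let $\lambda_{n,l}$ be the eigenvalues of $f_2$, in decreasing order of absolute value and padded with zeros. Then $\sum_l\lambda_{n,l}^2=1/2$. Every subsequence has a further subsequence along which $\lambda_{n,l}\to\lambda_l$ for all $l$, and along which $\omega\to0$ and $\hat s\to1$ almost surely. It suffices to argue along such a subsequence.

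Fix $\tau>0$ different from all the $|\lambda_l|$. Draw small disjoint discs in $\{|z|>\tau\}$ around the finitely many distinct values $\lambda_l$ with $|\lambda_l|>\tau$. By \eqref{eq:location}, for large $n$ and all $t$, every eigenvalue of $N_t$ of modulus above $\tau$ lies in the interior of a disc.

The Riesz projection of each disc is then continuous in $t$, so its rank is constant (Kato, 1976, Chapter~IV, Section~3). Hence the eigenvalues of $A\hat K_2$ of modulus above $\tau$ converge, with multiplicity, to the $\lambda_l$ of modulus above $\tau$. Letting $\tau\downarrow0$ gives $x_l\to\lambda_l$ for each $l$, up to permutations among limits of equal absolute value.

\paragraph{The bootstrap law.}
Since $\sum_l\lambda_l^2\le1/2$,
\[
\hat s^2/2-\sum_{k<l}x_k^2\to\frac12-\sum_{k<l}\lambda_k^2\ge\lambda_l^2 .
\]
Thus $\hat\lambda_l-x_l\to0$ for each $l$. Also $2\sum_l\hat\lambda_l^2\to1$, and $|\hat\lambda_l|$ is nonincreasing in $l$.

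Both $\hat\lambda_l$ and $\lambda_{n,l}$ are therefore $O(l^{-1/2})$. By dominated convergence, their power sums of each order $p\ge3$ tend to $\sum_l\lambda_l^p$. So the cumulants of $\sum_l\hat\lambda_l(g_l^2-1)$ and of $I_2(f_2)$ converge to those of
\[
\sum_{l\ge1}\lambda_l(g_l^2-1)+\Big(1-2\sum_{l\ge1}\lambda_l^2\Big)^{1/2}g_0 ,
\]
where $g_0$ is a further independent standard normal variable. This law is continuous and has a moment generating function near zero. Both laws thus converge to it in Kolmogorov distance. Finally use $\hat K_0-K_0\to_p0$ and Theorem~\ref{thm:chaos}.
\end{proof}

\subsection{Estimated kernels}

\begin{proof}[Proof of Proposition~\ref{prop:plugin}]
With $s_n=1$, the replacement changes each $\hat\bK_k$ by $o_p(\kappa_2^{-r})$ in norm and leaves its $\HH^{\otimes k}$ component unchanged. Hence $\hat\kappa$ is still $O_p(\kappa_2)$, and $\hat\varepsilon$ increases by $o_p(\kappa_2^{1-r})$. Thus $\omega\to_p0$ and $\tilde K_0-K_0\to_p0$, which is all that the consistency proofs use. The last statement follows from $\rho\kappa_2^{r+1}\le\Lambda_n$.
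\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:partial}]
For the kernel $h_q$ we may take each $M_p$ of order $(n\eta)^{q/2}$. Then Assumptions~\ref{as:kernel} and~\ref{as:mixing} hold in order $q$, and $\Lambda_n^2\lesssim\eta^{q^2+q+1}/n\to0$.

In the Hoeffding decomposition of the displayed statistic, the term of order $q$ is the U-statistic with kernel $h_q$. By Lemma~\ref{lem:moments}, applied to rescaled kernels, the term of order $k>q$ has $L^2$ norm $O(n^{q-k}(n\eta)^{k/2})=O(\rho M_2)=o(s_n)$.

Substitute $P_n=P+(P_n-P)$ in $\hat h_q(X_\bi)-h_q(X_\bi)$. Each resulting term integrates $l\ge1$ arguments against $P_n-P$. It is therefore $n^{-l}$ times an $l$-fold sum that is degenerate in the summed arguments. By Lemma~\ref{lem:moments}, its $L^2$ norm is $O(\rho^l)$, uniformly in $\bi$.

For $k+2l=q$, Minkowski's inequality now gives
\[
\eta^{k/2}|\tilde K_k-\hat K_k|=O_p\big((n\eta)^{k/2+l}\rho\big)=O_p(\rho M_2).
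\]
Apply Proposition~\ref{prop:plugin}, and use (G3) to absorb the terms of order $k>q$.
\end{proof}

\subsection{Limiting distribution for the test statistic}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Take $\delta=1$. The kernel \eqref{eq:oracle} is symmetric and degenerate. The function $a$ and the terms $v_{ij}$ are uniformly bounded, so $[H_2]_5\lesssim b^{-d/2}$.

For independent arguments, a change of variables gives $\E H_2^2\lesssim1$ and $\E H_2^4\lesssim b^{-d}$. Since $H_2$ vanishes on neighbours and $b^{-d}\lesssim n$, \eqref{eq:berbee} extends these bounds to all evaluations. We may thus take
\[
M_2\asymp n\eta,\qquad M_4\asymp n\eta\,b^{-d/4},\qquad M_5\asymp n\eta\,b^{-d/2}.
\]
Assumption~\ref{as:mixing} holds because $\beta^{1/5}b^{-2d}\lesssim n^{-5}$. Also $\Lambda_n^2\lesssim\eta^7/(nb^d)\to0$.

Let $S_n$ be the statistic with kernel \eqref{eq:oracle}, for which $\hat K_0=0$. We will show that
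\begin{equation}\label{eq:testclaims}
T_n-S_n=O_p(n\rho\eta)=o_p(s_n),\qquad|\tilde K_2-\hat K_2|=O_p(n\rho).
\end{equation}
The theorem then follows from Theorem~\ref{thm:spectral}, Proposition~\ref{prop:plugin}, Theorem~\ref{thm:chaos} and (G3).

\paragraph{The estimated projection.}
Put
\[
\hat Q=\frac1n\sum_iR_iR_i',\qquad\hat a_j=\hat Q^{-1}\frac1n\sum_lR_lk^\circ_{lj},\qquad\hat B=\frac1n\sum_j\hat a_jR_j'\hat Q^{-1}.
\]
Then $(\hat Pk^\circ\hat P)_{ij}=k^\circ_{ij}+\hat v_{ij}$, where $\hat v_{ij}$ is defined as $v_{ij}$ with $\hat a$ and $\hat B$ in place of $a$ and $B$.

By Lemma~\ref{lem:moments} in order one, the quantities $\hat Q-Q$, $n^{-1}\sum u_iR_i$, $n^{-1}\sum u_ia_i$ and $n^{-1}\sum a_iR_i'-BQ$ are $O_p(\rho)$. Consequently $\max_i|\hat u_i-u_i|=O_p(\rho)$. Next,
\[
\hat a_j=\Big(1-\frac{|\N_j|}n\Big)\hat Q^{-1}Qa_j+\hat Q^{-1}e_j,\qquad e_j=\frac1n\sum_{l\not\sim j}\{R_lk(Z_l,Z_j)-Qa_j\}.
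\]
The summand of $e_j$ is degenerate in $l$. After multiplication by $u_j$ it is also degenerate in $j$. In both cases it obeys the same moment bounds as $H_2$. Lemma~\ref{lem:moments} gives
\[
\|e_j\|_2+\|u_je_j\|_2\lesssim\rho,\qquad\Big\|\sum_ju_je_j\Big\|_2\lesssim\eta .
\]
Using $n\rho^2=\eta$, we conclude that
\begin{equation}\label{eq:projection}
\sum_j(1+u_j^2)|\hat a_j-a_j|^2=O_p(\eta),\qquad\sum_ju_j(\hat a_j-a_j)=O_p(\eta),\qquad\hat B-B=O_p(\rho).
\end{equation}

\paragraph{The two bounds in \eqref{eq:testclaims}.}
Let $D_{ij}=\hat u_i\hat u_j\hat v_{ij}-u_iu_jv_{ij}$. Replace one estimated factor at a time and use \eqref{eq:projection}. This writes $D$ as a sum of boundedly many rank-one matrices $xy'$ with $|x||y|=O_p(n\rho)$. Hence $|D|=O_p(n\rho)$. Since $|x'Ay|\le\eta|x||y|$, also $\sum_{i\sim j}D_{ij}=O_p(n\rho\eta)$.

Because $\hat P\hat u=\hat Pu$ and $k^\circ$ vanishes on neighbours,
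\[
T_n-S_n=\sum_{i,j}u_iu_j(\hat v_{ij}-v_{ij})-\sum_{i\sim j}D_{ij}.
\]
With $w=\sum_iu_iR_i=O_p(n\rho)$, the first sum equals
\[
-2w'\sum_ju_j(\hat a_j-a_j)+w'(\hat B-B)w=O_p(n\rho\eta).
\]
This proves the first bound, since $\rho\eta\to0$.

The matrix $\tilde K_2-\hat K_2$ has entries $(\hat u_i\hat u_j-u_iu_j)k^\circ_{ij}+D_{ij}\ind\{i\not\sim j\}$. The first part has norm
\[
O_p(\rho)\Big\{\sum_{i,j}(1+u_i^2)(k^\circ_{ij})^2\Big\}^{1/2}=O_p(n\rho),
\]
and the second has norm at most $|D|$. This proves the second bound.
\end{proof}

\end{document}
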